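# VC Dimension Characterizes Optimization from Samples for Coverage Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

In *optimization from samples* (OPS), an algorithm sees the values of an unknown function on random sets and must maximize that function. Balkanski et al. (2017b) proved that maximum coverage has no constant approximation in this model. Chen et al. (2020) restored a constant ratio by letting every sample list the elements it covers. We show that this extra information is not needed when the set system has bounded VC dimension. From polynomially many values on uniformly random feasible sets, our algorithm achieves ratio $1-1/e-\epsilon$ in polynomial time, and $1-\epsilon$ if time is unrestricted. When the set system and its dual have VC dimension at most $d$, the sample complexity is the instance size to the power $\Theta(d)$, and the lower bound holds for every sample distribution. Consequently, a hereditary class of set systems is optimizable from samples if and only if its VC dimension is bounded. The same algorithm succeeds on every instance of polynomial size once $O(\log n)$ random incidences per element are flipped. The main tool is an inclusion–exclusion theorem: in bounded dimension, the weight of every Venn region is a combination of the weights of $d$-wise intersections, with polynomially bounded coefficients.

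## 1 Introduction

The maximum coverage problem asks for $k$ out of $n$ given sets whose union is as large as possible. In many applications the sets are not given. An advertiser may know how many people each past campaign reached, without knowing whom each channel reaches. Balkanski et al. (2017b) formalized this situation as *optimization from samples* (OPS). The input consists of pairs $(S_i,f(S_i))$, where the $S_i$ are independent random sets and $f$ is an unknown coverage function. The goal is to solve $\max_{|S|\le k}f(S)$.

Their main result is negative. Whatever the sample distribution, polynomially many samples cannot guarantee a ratio better than $2^{-\Omega(\sqrt{\log n})}$. Chen et al. (2020) attributed this to the fact that values hide the structure of the set system. They introduced *optimization from structured samples* (OPSS), in which a sample reveals which elements are covered, and they obtained constant approximations. Their analysis divides the elements into two kinds. If samples miss an element often enough, its incidences can be learned. Otherwise a random solution covers it anyway.

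Structured samples require individual records, and often only totals are available. We therefore ask when the structure can be *computed from the totals*.

We show that the answer is governed by the VC dimension of the hidden set system. If the dimension is bounded, plain values efficiently determine all the structure that the argument of Chen et al. needs. This holds although the algorithm is told nothing about the elements or their incidences. If the dimension of a hereditary class is unbounded, no constant approximation is possible. Even then the hard instances are fragile, since a slight random perturbation makes every polynomial-size instance optimizable.

### 1.1 Model

**Definition 1 (Coverage functions and cells).** Let $G=(L,R,E)$ be a bipartite graph with $L=[n]$ and positive weights on $R$. Its coverage function $f(S)$ is the weight of the neighborhood $N_G(S)$ of $S\subseteq L$. The *cells* of $G$ are the members of
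$$\mathcal C=\{N_G(v):v\in R\}\cup\{\emptyset\}\subseteq 2^L .$$
For a nonempty cell $c$, let $w(c)$ be the total weight of the nodes $v$ with $N_G(v)=c$.

Cells correspond to the regions of the Venn diagram of the sets $N_G(u)$, and $f(S)=\sum_{c:\,c\cap S\ne\emptyset}w(c)$. We write $m=|\mathcal C|\le |R|+1$, $W=f(L)>0$ and $\mathrm{OPT}=\max_{|T|\le k}f(T)$. The graph is *unweighted* if all nodes of $R$ have weight $1$.

**Definition 2 (Optimization from samples).** A class of coverage functions is *$\alpha$-optimizable from $t$ samples* over a distribution $\mathcal D$ on $2^L$ if some algorithm has the following property for every $f$ in the class. Given $\{S_i,f(S_i)\}_{i=1}^t$ with the $S_i$ drawn independently from $\mathcal D$, it returns a set $T$ with $|T|\le k$ such that
$$\Pr_{S_1,\dots,S_t}\big[\mathbf E[f(T)]\ge\alpha\cdot\mathrm{OPT}\big]\ge1-\delta .$$
The expectation is over the coins of the algorithm. The class is *$\alpha$-optimizable* if $t$ can be bounded by a polynomial in $|L|$, $|R|$ and $1/\delta$ that does not depend on $k$.

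The algorithm may depend on $\mathcal D$ and on the parameters of the class. We write $\mathcal D_{\le k}$ for the uniform distribution over sets of size at most $k$.

A family *shatters* a set $X$ if every subset of $X$ is the intersection of $X$ with a member of the family. Its VC dimension is the largest size of a shattered set.

**Definition 3 (Dimension).** For $u\in L$ let $X_u=\{c\in\mathcal C:u\in c\}$. The *dimension* of $G$ is the least $d\ge1$ such that both $\mathcal C$ and $\{X_u:u\in L\}$ have VC dimension at most $d$.

The second family has the same VC dimension $d_0$ as the set system $\{N_G(u):u\in L\}$, and $d_0\le d<2^{d_0+1}$ (Assouad, 1983). Bounded dimension is thus the same as bounded VC dimension in the usual sense. The Sauer–Shelah lemma gives $m\le(n+1)^d$.

### 1.2 Our Results

Our main result is that, in bounded dimension, values on random sets are almost as useful as the graph itself.

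**Theorem 1.** *Fix $\epsilon\in(0,1)$, and let $\mathcal A$ be an $\alpha$-approximation algorithm for weighted maximum coverage. For every $k\le n$, coverage functions with dimension at most $d$ and at most $m$ cells are $(\alpha-\epsilon)$-optimizable over $\mathcal D_{\le k}$ from*
$$(nm)^{O(d)}\ln(2/\delta)$$
*samples. The algorithm uses $(nm)^{O(d)}\ln(2/\delta)$ arithmetic operations and one call of $\mathcal A$.*

For fixed $d$ the bound is polynomial in $n$, regardless of $|R|$ and the weights. The greedy algorithm (Nemhauser et al., 1978) then gives ratio $1-1/e-\epsilon$ in polynomial time, and exhaustive search gives $1-\epsilon$. Since $d\le\log_2\max\{n,m\}$, quasi-polynomially many samples suffice for *every* coverage function of polynomial size. We have not optimized the exponents, and they are too large for practical use.

Many common objectives have bounded dimension. If $u\in c$ is equivalent to $\langle x_u,y_c\rangle>0$ for some vectors in $\mathbb R^{p+2}$, then $d\le p+2$. This includes coverage of an arbitrary finite measure by unknown balls or halfspaces in $\mathbb R^p$. It also includes facility location, $f(S)=\sum_v\max_{u\in S}s(u,v)$, when $s\ge0$ has rank $p$ or is a nonincreasing function of distance in $\mathbb R^p$. There the cells are the level sets $\{u:s(u,v)>\theta\}$.

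The algorithm applies to every distribution that satisfies the following assumption with $\ell=2d+1$ (Theorem 6). Product distributions are one example.

**Assumption 1 (order $\ell$, parameter $\kappa\geq 1$).** There are a random set $B\subseteq L$ and a probability distribution $\pi$ on $L$ with two properties.

1. **Extension.** $\Pr[B\cup A=S]\le\kappa\,\mathcal D(S)$ for all $S$ and all $A$ with $|A|\le\ell$.
2. **Small sets are missed.** The probability $\psi(c)=\Pr[B\cap c=\emptyset]$ is at least $e^{-4k\pi(c)}$ for every $c\subseteq L$ with $\pi(c)\le1/4$.

For running times, we assume that $\pi$, $\psi$ and the ratios $\Pr[B\cup A=S]/\mathcal D(S)$ can be computed efficiently.

A condition like the first is needed. Uniformly random singletons satisfy the assumptions of Chen et al. (2020), but their values cannot distinguish disjoint sets from identical ones.

Theorem 1 rests on the following combinatorial statement.

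**Theorem 2.** *Let $G$ have dimension at most $d$ and $m$ cells. For every $g:\mathcal C\to[-1,1]$ there are coefficients $a_A$ such that*
$$g(c)=\sum_{A\subseteq c,\ |A|\le d}a_A\quad\text{for all }c\in\mathcal C,\qquad\text{and}\qquad\sum_A|a_A|\le m^{22d}.$$

The existence of some coefficients is classical. What matters here is that they are polynomially bounded, because samples provide only inverse-polynomial accuracy. For $g(c)=\mathbf 1[c\cap T\ne\emptyset]$, the theorem gives an inclusion–exclusion formula for $f(T)$ that has polynomial $\ell_1$-norm and uses only intersections of at most $d$ sets.

Next, we show that the impossibility of OPS does not survive a small perturbation. No bound on the dimension is assumed.

**Theorem 3.** *Fix an integer $\beta\ge1$, and let $\epsilon$ and $\mathcal A$ be as in Theorem 1. Take any weighted graph with $|R|\le n^\beta$, where $n$ is sufficiently large. Flip the adjacency of each pair in $L\times R$ independently with probability $\sigma$, where*
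$$12(\beta+1)^2\,\frac{\ln n}{n}\le\sigma\le\frac12 .$$
*With probability at least $1-1/n$ over the flips, the coverage function of the perturbed graph lies in a fixed class that is $(\alpha-\epsilon)$-optimizable over $\mathcal D_{\le k}$ for every $k$. The algorithm uses $n^{O(\beta)}\ln(2/\delta)$ samples and arithmetic operations, and one call of $\mathcal A$.*

On the hardness side, the exponent in Theorem 1 must grow linearly with $d$. This holds for every constant ratio, and even if samples may be infeasible.

**Theorem 4.** *Fix $d\ge3$ and $\alpha>0$. There are arbitrarily large constants $k$, each with a constant $C$, for which the following holds when $n$ is large. Over any distribution, $\alpha$-optimizing the unweighted coverage functions with dimension at most $d$ and $|R|\le C$ requires at least $(n/\ln n)^{d-1}/C$ samples, even for $\delta=1/2$.*

The two bounds combine into a characterization. A class of unweighted bipartite graphs is *hereditary* if it is closed under deleting nodes and under relabeling nodes within each side.

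**Theorem 5.** *For a hereditary class, the following are equivalent.*

1. *Its set systems have bounded VC dimension.*
2. *For every fixed $\epsilon>0$, its coverage functions are $(1-1/e-\epsilon)$-optimizable over $\mathcal D_{\le k}$ in polynomial time.*
3. *For some constant $\alpha>0$, its coverage functions are $\alpha$-optimizable for all $k$ over some distribution, which may depend on $n$ and $k$.*

### 1.3 Related Work

Besides their impossibility result, Balkanski et al. (2017b) gave OPS algorithms for additive and unit-demand functions, and an $\tilde\Omega(n^{-1/4})$-approximation for monotone submodular functions. Constant ratios are also known for bounded curvature (Balkanski et al., 2016) and for influence in stochastic block models (Balkanski et al., 2017a). Other work changes the benchmark (Rosenfeld et al., 2018), reconsiders the notion of learnability (Qian et al., 2026), or enriches the samples (Chen et al., 2020; 2021). To our knowledge, no constant ratio from plain values was known even for disks in the plane. The last step of our algorithm, which adds a few random nodes to a solution of a surrogate graph, is taken from Algorithm 2 of Chen et al. (2020).

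Maximum coverage in bounded VC dimension has been studied when the set system is part of the input (Badanidiyuru et al., 2012; Bhore et al., 2026). Chakrabarty and Huang (2012) reconstruct a coverage function from adaptive value queries, and we use their prefix search. Anari et al. (2018) reconstruct randomly perturbed Venn diagrams with polynomially comparable weights from low-order intersections. Theorem 3 uses their singular value bound. We need a different recovery procedure, because sampling rescales the weights by factors that can be exponentially small. Ours is a regularized form of the operator products used in spectral learning (Hsu et al., 2012).

Short inclusion–exclusion formulas are known for balls and related families (Naiman and Wynn, 1992; Attali and Edelsbrunner, 2007). For arbitrary set systems, Goaoc et al. (2015) obtain formulas of quasi-polynomial size, and they show that Möbius inversion can produce exponentially large coefficients. Our proof of Theorem 2 combines three known ideas: halving around a majority vector (Wigderson and Yehudayoff, 2016), chaining with packing bounds (Dudley, 1978; Haussler, 1995), and the algebraic proof of the Sauer–Shelah lemma (Smolensky, 1997). Theorem 4 follows the framework of good, bad and masking elements of Balkanski et al. (2017b). Its gadget comes from the subspace lattice, which also underlies the lower bound of Goaoc et al.

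## 2 Concepts and Tools

For $A\subseteq L$, let $x_A=\prod_{u\in A}x_u$ be the monomial whose value on a set $c$ is $\mathbf 1[A\subseteq c]$. All polynomials are multilinear, and products are reduced using $x_u^2=x_u$.

**Definition 4 (Interpolable graphs).** Let $r\ge1$ and $\Lambda\ge1$. A graph is *$(r,\Lambda)$-interpolable* if every $g:\mathcal C\to[-1,1]$ agrees on $\mathcal C$ with a polynomial $\sum_{|A|\le r}a_Ax_A$ satisfying $\sum_A|a_A|\le\Lambda$.

Let $n_r\le(n+1)^r$ be the number of subsets of $L$ of size at most $r$. In an interpolable graph these $n_r$ monomials span $\mathbb R^{\mathcal C}$, so $m\le n_r$.

We first verify Assumption 1 for the standard distributions.

**Lemma 1.** *(a) If $\min\{k,\lfloor n/2\rfloor\}\ge\ell$, then $\mathcal D_{\le k}$ satisfies Assumption 1 with $\kappa=(n+1)(2n)^\ell$.*

*(b) A product distribution with marginals $p_u\in[p,1/2]$ and $\sum_up_u\le k$ satisfies Assumption 1 with $\kappa=p^{-\ell}$.*

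*Proof.* We use $1-x\ge e^{-2x}$ for $x\in[0,1/2]$.

(a) Let $b=\min\{k,\lfloor n/2\rfloor\}-\ell$. Take $B$ uniform among the sets of size $b$, and take $\pi$ uniform. The set $B\cup A$ is always feasible, and at most $2^\ell$ choices of $B$ give the same union. The number of feasible sets is at most $(n+1)\binom n{b+\ell}\le(n+1)n^\ell\binom nb$. This proves the first property. For $|c|\le n/4$,
$$\psi(c)=\prod_{i=0}^{b-1}\Big(1-\frac{|c|}{n-i}\Big)\ge\Big(1-\frac{2|c|}n\Big)^{b}\ge e^{-4k|c|/n}.$$

(b) Take $B\sim\mathcal D$ and $\pi(u)$ proportional to $p_u$. Then $\Pr[B\cup A=S]=\mathbf 1[A\subseteq S]\,\mathcal D(S)/\prod_{u\in A}p_u$. Moreover, $\psi(c)\ge\exp(-2\sum_{u\in c}p_u)\ge e^{-2k\pi(c)}$. ∎

We also need two published results.

**Lemma 2 (Haussler, 1995).** *Let a family of subsets of an $s$-element set have VC dimension at most $d$, and let $0<\rho\le1$. If every two members differ in at least $\rho s$ elements, then the family has at most $e(d+1)(2e/\rho)^d$ members.*

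**Lemma 3 (Anari et al., 2018, Theorem 5 and Example 3).** *Let $I_1,\dots,I_r\subseteq L$ be disjoint sets of size $h$, and let $|R|\le(h/2)^r$. Obtain $G$ from an arbitrary graph by flipping each pair independently with probability $\sigma\le1/2$. Let $\Phi$ be the matrix with entries $\mathbf 1[A\subseteq N_G(v)]$. Its rows are indexed by the sets $A$ consisting of one node from each $I_j$, and its columns by $v\in R$. Then the smallest singular value of $\Phi$ is at least $(2h)^{-r}$ with probability at least $1-h^{2r}(1-\sigma)^{h/2}$.*

## 3 Near-Optimal Approximations for OPS

Section 3.1 gives an algorithm for all interpolable graphs. Sections 3.2 and 3.3 show that graphs of bounded dimension and perturbed graphs are interpolable.

### 3.1 An Algorithm for Interpolable Graphs

By the extension property, the samples let us estimate
$$F(A):=\mathbf E[f(B\cup A)]=W-\sum_{c\ne\emptyset}w(c)\psi(c)\mathbf 1[c\cap A=\emptyset]\tag{1}$$
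for all small sets $A$. These numbers give the low-order moments of the weights $w(c)\psi(c)$. From the moments we recover the cells, and then we divide by $\psi(c)$. The division is safe when $\pi(c)$ is small. Cells with large $\pi(c)$ are covered by a few random nodes instead.

The parameters are
$$\ell=2r+1,\qquad\lambda=\frac4\epsilon\ln\frac4\epsilon,\qquad\zeta=\frac{\epsilon\, e^{-4\lambda}}{16n^2n_r},\qquad\tau=\Big(\frac{\zeta}{6n\Lambda}\Big)^2,\qquad\eta=\frac{\tau}{8n\,n_r}.$$

> **Algorithm 1: OPS for $(r,\Lambda)$-interpolable graphs**
>
> **Input:** samples $\{S_i,f(S_i)\}_{i=1}^t$ and $k,\epsilon,r,\Lambda$.
>
> 1. Let $\hat W=n\max_if(S_i)$. For $|A|\le\ell$, let $\hat F(A)=\frac1t\sum_if(S_i)\frac{\Pr[B\cup A=S_i]}{\mathcal D(S_i)}$.
> 2. Let $\hat y(\emptyset)=1$. For $1\le|A|\le\ell$, let $\hat y(A)=-\hat W^{-1}\sum_{A'\subseteq A}(-1)^{|A'|}\hat F(A')$.
> 3. Compute $\hat\mu$ from $\hat y$ by Algorithm 2.
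> 4. Build a surrogate graph $\tilde G$. For each nonempty $c$ with $\hat\mu(c)>0$ and $\pi(c)\le\lambda/k$, it has a node with neighborhood $c$ and weight $\hat W\hat\mu(c)/\psi(c)$.
> 5. Let $k_1=\lceil\epsilon k/4\rceil$. Let $T_1$ consist of $k_1$ independent draws from $\pi$, and let $T_2=\mathcal A(\tilde G,k-k_1)$.
> 6. **Return** $T_1\cup T_2$.

If a step is undefined or Algorithm 2 aborts, the output is $\emptyset$. The guarantee for step 3 is the next lemma. It requires no lower bound on the positive values of $\mu$, and Algorithm 2 does not know $\mathcal C$.

**Lemma 4.** *Let $G$ be $(r,\Lambda)$-interpolable. Let $\mu$ be a probability distribution on $\mathcal C$ with moments $y(A)=\mu(\{c:A\subseteq c\})$. Suppose that $|\hat y(A)-y(A)|\le\eta$ whenever $|A|\le2r+1$. Then Algorithm 2 uses $n^{O(r)}$ arithmetic operations and returns a nonnegative function $\hat\mu$ that vanishes outside $\mathcal C$ and satisfies $|\hat\mu(c)-\mu(c)|\le2\zeta$ for every $c\in\mathcal C$.*

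We prove the lemma in Section 3.1.1. First we derive the general form of our upper bound.

**Theorem 6.** *Let $G$ be $(r,\Lambda)$-interpolable, and let $\mathcal D$ satisfy Assumption 1 with order $\ell=2r+1$. Suppose that $k\ge4\lambda$ and*
$$t\ge\Big(\frac{2^\ell\kappa}{\eta}\Big)^2\ln\frac{4(n+1)^\ell}{\delta}.$$
*With probability at least $1-\delta$ over the samples, the output of Algorithm 1 satisfies $\mathbf E[f(T_1\cup T_2)]\ge(\alpha-\epsilon)\mathrm{OPT}$. The required numbers of samples and arithmetic operations are $\mathrm{poly}(n^r,\Lambda,\kappa,e^\lambda)\ln(2/\delta)$.*

*Proof.* Some node $u$ has $f(\{u\})\ge W/n$, so $\mathrm{OPT}\ge W/n$. The extension property for $A=\{u\}$ shows that a sample contains $u$ with probability at least $1/\kappa$. Hence, with probability at least $1-\delta/2$,
$$W\le\hat W\le nW .$$
The terms averaged in $\hat F(A)$ are independent, lie in $[0,\kappa W]$, and have mean $F(A)$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta/2$,
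$$|\hat F(A)-F(A)|\le2^{-\ell}\eta W\quad\text{for all }|A|\le\ell .$$
Fix samples for which both events hold.

Define $\mu(c)=w(c)\psi(c)/\hat W$ for nonempty cells. These numbers sum to at most $1$, and we give the remaining mass to the cell $\emptyset$. We have the identity
$$\sum_{A'\subseteq A}(-1)^{|A'|}\mathbf 1[c\cap A'=\emptyset]=\mathbf 1[A\subseteq c].$$
Together with (1), it gives $y(A)=-\hat W^{-1}\sum_{A'\subseteq A}(-1)^{|A'|}F(A')$ for $A\ne\emptyset$. Thus $|\hat y(A)-y(A)|\le\eta$, and Lemma 4 applies.

Write $f=f_1+f_2$, where $f_1$ counts the cells with $\pi(c)\le\lambda/k$ and $f_2$ counts the others. Since $\lambda/k\le1/4$, cells of the first kind have $\psi(c)\ge e^{-4\lambda}$. So the coverage function $\tilde f$ of $\tilde G$ satisfies, for every $T$,
$$|\tilde f(T)-f_1(T)|\le n_r\cdot nW\cdot2\zeta e^{4\lambda}=\frac{\epsilon W}{8n}\le\frac\epsilon8\,\mathrm{OPT}.$$

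Let $T^*$ be an optimal solution for $f$. Since $k\ge4/\epsilon$, we have $k_1\le\epsilon k/2$. By submodularity, $T^*$ has a subset of size at most $k-k_1$ whose $\tilde f$-value is at least $(1-\epsilon/2)\tilde f(T^*)$. Hence $\tilde f(T_2)\ge\alpha(1-\epsilon/2)\tilde f(T^*)$, and
$$f_1(T_2)\ge(\alpha-\epsilon/2)f_1(T^*)-\frac\epsilon4\,\mathrm{OPT}.$$
The set $T_1$ misses a cell with $\pi(c)>\lambda/k$ with probability at most $e^{-k_1\lambda/k}\le\epsilon/4$. Therefore
$$\mathbf E[f_2(T_1)]\ge(1-\epsilon/4)f_2(L)\ge(\alpha-\epsilon/2)f_2(T^*).$$
Since $f(T_1\cup T_2)\ge f_1(T_2)+f_2(T_1)$, adding the last two inequalities proves the theorem. ∎

The algorithm uses the values only through $\hat W$ and the averages $\hat F(A)$. If a number $\hat W\in[W,nW]$ is supplied, the proof also tolerates independent mean-zero noise of size $O(W)$ in each value, at the cost of a constant factor in $t$.

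#### 3.1.1 Proof of Lemma 4

For a string $\omega\in\{0,1\}^j$, let $Q_\omega$ be the set of cells whose incidence vector begins with $\omega$. Although the indicator of $Q_\omega$ is a product of $j$ literals, on $\mathcal C$ it equals a polynomial of degree at most $r$. We track this polynomial by multiplying by one literal at a time and then returning to degree $r$ by ridge regression.

Define symmetric matrices, indexed by the sets of size at most $r$, by
$$M(A,A')=y(A\cup A'),\qquad M_{j,1}(A,A')=y(A\cup A'\cup\{j\}),\qquad M_{j,0}=M-M_{j,1}.$$
Let $\hat M$, $\hat M_{j,1}$ and $\hat M_{j,0}$ be the same matrices built from $\hat y$. Let $a_0$ be the coefficient vector of the constant polynomial $1$. For a string $\omega$ of length $j$, define
$$a_i=(\hat M+\tau I)^{-1}\hat M_{i,\omega_i}\,a_{i-1}\quad(1\le i\le j),\qquad\nu(\omega)=a_0^\top\hat Ma_j.\tag{2}$$

> **Algorithm 2: Recovering cells from moments**
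>
> 1. Start with the list containing the empty string.
> 2. Repeat $n$ times: replace each listed string by its two one-bit extensions, and keep those $\omega$ with $\nu(\omega)>\zeta$. Abort if more than $n_r$ strings remain.
> 3. **Return** $\hat\mu$, equal to $\nu$ on the final list and $0$ elsewhere. Strings of length $n$ are read as subsets of $L$.

**Lemma 5.** *Under the hypotheses of Lemma 4, $|\nu(\omega)-\mu(Q_\omega)|\le\zeta$ for every string $\omega$ of length $j\le n$.*

*Proof.* Let $\theta=1/(4n)$. Each estimated matrix differs from the true one by at most $2\eta$ in each entry, and so by at most $2n_r\eta=\theta\tau$ in operator norm.

Write $p_a$ for the polynomial with coefficient vector $a$. Then
$$a^\top Ma'=\mathbf E_\mu[p_ap_{a'}],\qquad a^\top M_{i,\omega_i}a'=\mathbf E_\mu\big[\mathbf 1[x_i=\omega_i]\,p_ap_{a'}\big].\tag{3}$$
In particular $M$ is positive semidefinite, so $\hat M+\tau I$ is positive definite and (2) is well defined. Put $\|a\|_*^2=a^\top(M+\tau I)a$, so that $\|a\|_2\le\|a\|_*/\sqrt\tau$. By (3) and the Cauchy–Schwarz inequality,
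$$a^\top(\hat M+\tau I)a\ge(1-\theta)\|a\|_*^2,\qquad a^\top\hat M_{i,\omega_i}a'\le(1+\theta)\|a\|_*\|a'\|_*.\tag{4}$$

Let $b_0=a_0$. For $i\ge1$, interpolability provides a vector $b_i$ with $\|b_i\|_2\le\Lambda$ such that $p_{b_i}$ equals the indicator of $Q_{\omega_1\cdots\omega_i}$ on $\mathcal C$. By (3), $Mb_i=M_{i,\omega_i}b_{i-1}$. The errors $e_i=a_i-b_i$ therefore satisfy
$$(\hat M+\tau I)e_i=\hat M_{i,\omega_i}e_{i-1}+z_i,$$
where
$$z_i=(\hat M_{i,\omega_i}-M_{i,\omega_i})b_{i-1}-(\hat M-M)b_i-\tau b_i,\qquad\|z_i\|_2\le(1+2\theta)\tau\Lambda .$$
Take the inner product with $e_i$ and use (4). This gives
$$\|e_i\|_*\le\frac{1+\theta}{1-\theta}\|e_{i-1}\|_*+\frac{1+2\theta}{1-\theta}\sqrt\tau\,\Lambda\le\Big(1+\frac2{3n}\Big)\|e_{i-1}\|_*+2\sqrt\tau\,\Lambda .$$
Since $e_0=0$ and $(1+\frac2{3n})^n<2$, we obtain $\|e_j\|_*\le4n\sqrt\tau\Lambda$. It follows that $\|a_j\|_2\le(1+4n)\Lambda\le5n\Lambda$.

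Finally, $\mu(Q_\omega)=a_0^\top Mb_j$ and $a_0^\top Ma_0=\|a_0\|_2=1$. Hence
$$|\nu(\omega)-\mu(Q_\omega)|\le|a_0^\top Me_j|+\theta\tau\|a_j\|_2\le4n\sqrt\tau\Lambda+\tfrac54\tau\Lambda\le6n\sqrt\tau\Lambda=\zeta .\qquad∎$$

*Proof of Lemma 4.* By Lemma 5, every string that is kept has $\mu(Q_\omega)>0$. So at most $m\le n_r$ strings are kept in each round, and the final list consists of cells. This also bounds the running time. On the final list, $|\hat\mu(c)-\mu(c)|\le\zeta$. Any other cell $c$ has a prefix $\omega$ with $\nu(\omega)\le\zeta$, and so $\mu(c)\le\mu(Q_\omega)\le2\zeta$. ∎

### 3.2 Graphs of Bounded Dimension

Throughout this subsection $G$ has dimension at most $d$. Let $K=2(d+1)$. For a polynomial $p=\sum_Aa_Ax_A$ of any degree, define
$$\|p\|_K=\sum_A|a_A|\,K^{|A|}.$$
This norm is at least $\sum_A|a_A|$. It satisfies $\|pp'\|_K\le\|p\|_K\|p'\|_K$, because $|A\cup A'|\le|A|+|A'|$. We first interpolate with small norm, and then lower the degree without increasing the norm.

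**Lemma 6.** *Let $\mathcal C'\subseteq\mathcal C$ have $s\ge1$ cells. Every $g:\mathcal C'\to[-1,1]$ agrees on $\mathcal C'$ with a polynomial $p$ satisfying $\|p\|_K\le s^{22d}$.*

*Proof.* We use induction on $s$. For $s=1$ take a constant. For $s\ge2$, we cover all but at most one cell by subfamilies defined by two literals each. Their sizes will decay fast enough to pay for the recursion.

For each $u\in L$, choose a literal, $x_u$ or $1-x_u$, that equals $1$ on at most $s/2$ cells of $\mathcal C'$. Let $Y_u$ be the set of those cells. Two cells outside $\bigcup_uY_u$ would agree in every coordinate, so there is at most one such cell. Let $g_0$ be the value of $g$ on it, or $g_0=0$ if there is none.

Measure the distance between subsets of $\mathcal C'$ by the size of their symmetric difference divided by $s$. Put $Z_0=\emptyset$. For $i=1,2,\dots$, let $Z_i$ be a set $Y_u$ whose distance $\rho_i$ to the nearest of $Z_0,\dots,Z_{i-1}$ is as large as possible. Call that nearest set $Z_{j(i)}$. Stop when every $Y_u$ equals a listed set. Then $1/2\ge\rho_1\ge\rho_2\ge\dots>0$.

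The sets $Z_1,\dots,Z_i$ have pairwise distances at least $\rho_i$. Each is either $X_u\cap\mathcal C'$ or its complement in $\mathcal C'$, for some $u$. Complementation preserves distances, so we may apply Lemma 2 to the two kinds separately:
$$i\le2e(d+1)(2e/\rho_i)^d\le(60/\rho_i)^d .$$
Here we used $2e(d+1)\le(4e)^d$ and $8e^2<60$. Consequently,
$$\sum_i\rho_i^{22d}\le2^{-20d}\sum_i\rho_i^{2d}\le2^{-20d}\,60^{2d}\sum_i i^{-2}\le2^{1-8d}.\tag{5}$$

Let $\mathcal C_i=Z_i\setminus Z_{j(i)}$, so that $|\mathcal C_i|\le\rho_is<s$. On $\mathcal C'$, the indicator of $\mathcal C_i$ is a product $\chi_i$ of at most two literals. Thus $\|\chi_i\|_K\le(K+1)^2$.

For $c\in\bigcup_uY_u$, let $i(c)$ be the least index with $c\in Z_{i(c)}$. Then $c\in\mathcal C_{i(c)}$, since $j(i(c))<i(c)$. Define $g_i:\mathcal C_i\to[-1,1]$ by $g_i(c)=(g(c)-g_0)/2$ if $i(c)=i$, and $g_i(c)=0$ otherwise. By induction, $g_i$ agrees on $\mathcal C_i$ with a polynomial $p_i$ of norm at most $(\rho_is)^{22d}$. We take $p_i=0$ if $\mathcal C_i$ is empty. The polynomial
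$$p=g_0+2\sum_i\chi_ip_i$$
agrees with $g$ on $\mathcal C'$. By (5),
$$\|p\|_K\le1+2(2d+3)^2\cdot2^{1-8d}s^{22d}\le1+\tfrac12s^{22d}\le s^{22d}.\qquad∎$$

**Lemma 7.** *Every polynomial $p$ agrees on $\mathcal C$ with a polynomial $p'$ of degree at most $d$ such that $\|p'\|_K\le\|p\|_K$.*

*Proof.* Let $|A|>d$, and choose $A_0\subseteq A$ of size $d+1$. Since $\mathcal C$ does not shatter $A_0$, there is $Z\subseteq A_0$ such that no cell $c$ has $c\cap A_0=A_0\setminus Z$. Hence $x_{A\setminus Z}\prod_{u\in Z}(x_u-1)$ vanishes on $\mathcal C$. Expanding this product shows that, on $\mathcal C$,
$$x_A=-\sum_{\emptyset\ne Y\subseteq Z}(-1)^{|Y|}x_{A\setminus Y}.$$
The right side has smaller degree. Its norm is at most
$$K^{|A|}\big((1+1/K)^{d+1}-1\big)\le(\sqrt e-1)K^{|A|}\le\|x_A\|_K .$$
Apply this substitution to monomials of maximum degree until the degree is at most $d$. ∎

*Proof of Theorem 2.* Apply Lemma 6 with $\mathcal C'=\mathcal C$, and then Lemma 7. ∎

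*Proof of Theorem 1.* By Theorem 2, the graph is $(r,\Lambda)$-interpolable with $r=d$ and $\Lambda=m^{22d}$. If $k\ge\max\{4\lambda,4r+3\}$, Lemma 1(a) applies with $\ell=2r+1$ and $\kappa=n^{O(r)}$. Theorem 6 then gives the result.

Otherwise $k=O(r)$, since $\epsilon$ is fixed, and there are only $n^{O(r)}$ feasible sets. With probability at least $1-\delta$, all of them occur among $n^{O(r)}\ln(2/\delta)$ samples. We return the best one. ∎

### 3.3 Randomly Perturbed Graphs

*Proof of Theorem 3.* Let $r=\beta+1\ge2$ and $h=\lfloor n/r\rfloor$. For large $n$ we have $h\ge n/(2r)$ and $|R|\le(h/2)^r$. Since $\sigma h/2\ge3r\ln n$, the conclusion of Lemma 3 fails with probability at most $n^{2r}n^{-3r}\le1/n$.

Suppose that it holds, and let $g:\mathcal C\to[-1,1]$. The vector $g'=\big(g(N_G(v))-g(\emptyset)\big)_{v\in R}$ has Euclidean norm at most $2\sqrt{|R|}$. So $\Phi^\top a=g'$ has a solution with
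$$\|a\|_1\le h^{r/2}\cdot(2h)^r\cdot2\sqrt{|R|}\le n^{2r}/4 .$$
The polynomial $g(\emptyset)+\sum_Aa_Ax_A$ has degree at most $r$ and agrees with $g$ on every cell, including $\emptyset$. Thus the perturbed graph belongs to the class of $(r,n^{2r})$-interpolable graphs. We conclude as in the proof of Theorem 1. ∎

## 4 Hardness Results for OPS

### 4.1 The Exponent Must Be Linear in the Dimension

We first build two coverage functions of small dimension that agree on small sets but have very different totals. Let $h\ge2$, and let $q\ge4$ be a prime power. Let $P$ be the set of *points*, that is, one-dimensional subspaces of $\mathbb F_q^h$. Identify each nonzero subspace $V$ with the set of points it contains, and give it the integer weight
$$w(V)=q^{\binom{h-\dim V}{2}} .$$
Let $f_{\rm odd}$ be the coverage function on $P$ whose nonempty cells are the subspaces of odd dimension. Define $f_{\rm even}$ in the same way from the nonzero subspaces of even dimension. Let $W_i$ be the total weight of the subspaces of dimension $i$.

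**Lemma 8.** *(a) $f_{\rm odd}(S)=f_{\rm even}(S)$ whenever $|S|<h$. (b) $\sum_{i\ge2}W_i\le2W_1/q$.*

*Proof.* (a) Let $A\subseteq P$ with $1\le|A|<h$, and let $j\ge1$ be the codimension of its span. The number of subspaces of codimension $i$ containing $A$ is the Gaussian coefficient $\binom ji_q$. By the $q$-binomial theorem,
$$\sum_{V\supseteq A}(-1)^{h-\dim V}w(V)=\sum_{i=0}^j(-1)^iq^{\binom i2}\binom ji_q=\prod_{i=0}^{j-1}(1-q^i)=0 .$$
So the cells containing $A$ have the same total weight in both functions. The claim follows by inclusion–exclusion over the nonempty subsets of $S$.

(b) For $1\le i<h$,
$$\frac{W_{i+1}}{W_i}=\frac{q^{h-i}-1}{q^{i+1}-1}\,q^{-(h-i-1)}\le\frac q{q^2-1}\le\frac{16}{15q}.$$
Summing the geometric series gives $\sum_{i\ge2}W_i\le16W_1/(11q)$. ∎

*Proof of Theorem 4.* Put $h=d-1$. Let $b\ge\max\{2,20/\alpha\}$ be any power of two. Set $q=b^2$, $k=|P|$ and $J=bk$, and assume $n\ge4J$.

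**Construction.** Partition $L$ into *blocks* $P_1,\dots,P_b$, each a copy of $P$, and *masks* $M_1,\dots,M_J$, each of size at least $n/(2J)$. For $i\in[b]$, define an unweighted graph $G_i$ as follows. Consider the subspaces of odd dimension in block $P_i$ and the nonzero subspaces of even dimension in all other blocks. For each such $V$ and each $j\in[J]$, create $w(V)$ nodes of $R$ with neighborhood $V\cup M_j$.

The number of nodes attached to one mask does not depend on $i$ or $j$. By Lemma 8(b), it is at most $W_1+2bW_1/q\le2W_1$. Thus $|R|\le2JW_1$, which is a constant.

**The dimension is at most $d$.** A nonempty set shattered by $\mathcal C$ lies inside one cell $V\cup M_j$. It contains at most one node of $M_j$, because all nodes of a mask lie in the same cells. Its points are linearly independent, because a cell containing some points contains their span. So it has at most $h+1$ nodes.

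Now let cells $c_1,\dots,c_s$ be shattered by the sets $X_u$, and write $c_1=V\cup M_j$. For each $a\in[s]$, choose a node $u_a$ that lies in $c_1,\dots,c_a$ and in none of $c_{a+1},\dots,c_s$. At most one of these nodes is in $M_j$, and the rest are points of $V$. A point $u_a$ is not in the span of the later points, since $c_{a+1}$ contains them and does not contain $u_a$. So the points are linearly independent, and $s\le h+1=d$.

**A good solution must find $P_i$.** Let $|T|\le k$. The nodes covered by $T$ in $G_i$ fall into three groups.

- Nodes attached to a mask that $T$ meets. There are at most $2kW_1=2JW_1/b$ of them.
- Nodes created for subspaces of dimension at least two. There are at most $Jb\cdot2W_1/q=2JW_1/b$ of them.
- Nodes created for the points of $T\cap P_i$. There are $JW_1|T\cap P_i|/k$ of them.

The feasible set $P_i$ covers at least $JW_1$ nodes. So the approximation ratio of $T$ in $G_i$ is at most $4/b+|T\cap P_i|/k$. For fixed $T$, the average of this bound over $i$ is at most $5/b$.

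**Samples rarely depend on $i$.** Call a set $S$ *revealing* if it misses some mask and contains at least $h$ block nodes. If $S$ is not revealing, its value is the same in all the graphs $G_i$. This is clear if $S$ meets every mask. Otherwise $S$ has fewer than $h$ nodes in each block, and Lemma 8(a) applies to the nodes attached to each missed mask.

Relabel $L$ by a uniformly random permutation, and fix a set $S$. Let $s_0=2Jh\ln n$. If $|S|\ge s_0$, then $S$ misses some mask with probability at most $Je^{-s_0/(2J)}=Jn^{-h}$. If $|S|<s_0$, then $S$ contains $h$ of the $J$ block nodes with probability at most $(s_0J/n)^h$. In both cases, $S$ is revealing with probability at most
$$\gamma=\Big(\frac{2J^2h\ln n}{n}\Big)^h .$$

**Conclusion.** Fix any distribution and any algorithm that uses $t$ samples. Choose the permutation and the index $i$ uniformly at random, independently of each other and of the sampled sets. Some sampled set is revealing with probability at most $t\gamma$. Condition on a permutation and on sampled sets for which this does not happen. The input of the algorithm is then independent of $i$, so its expected ratio is at most $5/b\le\alpha/4$.

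The overall expected ratio is therefore at most $\alpha/4+t\gamma$. An algorithm that meets Definition 2 with $\delta=1/2$ has expected ratio at least $\alpha/2$ on every instance. Hence $t\ge\alpha/(4\gamma)=\Omega\big((n/\ln n)^{d-1}\big)$. ∎

### 4.2 Bounded Dimension Is Necessary

*Proof of Theorem 5.* Statement 1 implies statement 2 by Theorem 1 with the greedy algorithm. Statement 2 implies statement 3 directly.

Suppose that statement 1 fails. We claim that the class contains every bipartite graph $G=(L,R,E)$. Give each node of $L$ a new private neighbor, so that the neighborhoods become distinct. Some graph in the class has a shattered set of $|R|+|L|$ nodes on its right side. Identify this set with the enlarged right side of $G$, and choose left nodes that realize the required neighborhoods. Deleting all other nodes, and then the private neighbors, leaves $G$.

The class thus contains the instances of Theorem 4 for every $d$. Given $\alpha>0$ and a polynomial bound on the number of samples, choose $d$ so that $d-1$ exceeds the degree of the polynomial. Theorem 4 shows that the bound is insufficient for large $n$. So statement 3 fails. ∎

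## 5 Future Work

Our upper bounds do not cover the uniform distribution on sets of size exactly $k$. There the cells cannot always be recovered: $k\cdot\mathbf 1[S\ne\emptyset]$ and $|S|$ agree on all samples. Whether optimization in bounded dimension is still possible for that distribution remains open.

The exponent $\Theta(d)$ is tight in terms of $nm$. In terms of $n$ alone, our bounds are $n^{\Omega(d)}$ and $n^{O(d^2)}$. It would also be useful to know whether the exponent in Theorem 2 can be made polynomial in the VC dimension of $\mathcal C$ alone. Finally, one may look for a dimension that characterizes OPS for general monotone submodular functions.
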